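\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\CONX}[1]{\mathcal{C}(#1)}
\newcommand{\COR}[1]{\mathsf{COR}(#1)}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}

\title{Hardness of approximating the rank over correlation polyhedra at bounded treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of a matrix in the correlation cone is the least number of boolean rank-one matrices of which it is a non-negative combination. If the support graph has fixed treewidth $t$, the decompositions form a polytope of polynomial size. Every vertex of this polytope, including one that solves the $\ell_1$ relaxation, approximates the rank within a factor $t+1$. We prove that this is asymptotically optimal: for every sufficiently large fixed $t$, no polynomial-time algorithm achieves the factor $t-7t^{0.99}$ unless $\mathbf{NP}\subseteq\mathbf{DTIME}(N^{O(\log\log N)})$. This holds even for $n\times n$ matrices with integer entries of magnitude $O(n)$. Computing the rank exactly is \textbf{NP}-hard already for $t=2$.
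\end{abstract}

\section{Introduction}
\label{s:intro}
For $S\subseteq\{1,\dots,n\}$ let $X^S=\mathbf{1}_S\mathbf{1}_S^\top$. The conic hull of these matrices is the \emph{correlation cone} $\CONX{n}$, and their convex hull is the \emph{correlation polytope} $\COR{n}$. A \emph{decomposition} of $\Gamma\in\CONX{n}$ is a vector $p$ such that
\begin{equation}
\Gamma=\sum_{S\ne\varnothing}p_SX^S,\qquad p\ge0. \label{eq:decomp}
\end{equation}
The sets with $p_S>0$ are its \emph{atoms}, and $p_S$ is the \emph{weight} of $S$. Following Caprara, Furini, Gentile, Liberti and Lodi \cite{source}, we call the minimum of $\|p\|_0$ the \emph{rank} $\rk(\Gamma)$, and the minimum of $\|p\|_1$ the \emph{relaxed rank}. They suggest the second problem as a proxy for the first, and they look for tractable cases in terms of the \emph{support graph}, whose edges are the pairs $i\neq j$ with $\Gamma_{ij}>0$.

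By the treewidth of $\Gamma$ we mean that of its support graph. Every atom is a clique, and a graph of treewidth $t$ has at most $2^tn$ non-empty cliques. For fixed $t$, membership and relaxed rank are therefore Linear Programs (LP) of polynomial size \cite[Sect.~5.1.2]{source}. So this is a setting in which the proxy can actually be computed, and two questions arise:
\begin{enumerate}
\item how close to the rank does a solution of the relaxed rank problem come?
\item can any efficient algorithm come closer?
\end{enumerate}
It is stated in \cite[Sect.~5.1.2]{source} that dynamic programming computes the rank itself in polynomial time. This fails already for $t=2$, unless $\mathbf{P}=\mathbf{NP}$ (Prop.~\ref{prop:two}).

The first question has a short answer: every basic solution of the LP is within a factor $t+1$ of the rank (Prop.~\ref{prop:upper}). Our main result answers the second.

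\begin{theorem}
\label{thm:main}
Let $t$ be a sufficiently large constant. There is a deterministic algorithm that maps a \textsc{sat} instance of size $N$, in time $N^{O(\log\log N)}$, to an integer $\rho\ge t$ and a matrix $\Gamma\in\CONX{n}$ of treewidth at most $t$, with integer entries of magnitude $O(n)$, such that
\begin{itemize}
\item if the instance is YES, then $\rk(\Gamma)\le\rho$;
\item if the instance is NO, then $\rk(\Gamma)>(t-7t^{0.99})\rho$.
\end{itemize}
\end{theorem}

Thus, unless $\mathbf{NP}\subseteq\mathbf{DTIME}(N^{O(\log\log N)})$, the best factor achievable in polynomial time is $(1+o(1))t$. In the worst case the relaxed rank is an asymptotically optimal proxy, and so is every other linear objective. None of the hardness comes from membership, which is easy for these matrices.

Sect.~\ref{s:litrev} discusses earlier work, and Sect.~\ref{s:upper} gives the factor $t+1$. Thm.~\ref{thm:main} and its corollaries are proved in Sect.~\ref{s:hardness}. Sect.~\ref{s:related} treats the exact problem, and Sect.~\ref{s:concl} lists what remains open.

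\section{Literature review}
\label{s:litrev}
We know of no earlier result on the approximability of the rank at bounded treewidth.

\subsection{Correlation polyhedra}
Membership in $\COR{n}$ is \textbf{NP}-hard \cite{pitowsky}. The complexity of the exact rank and relaxed rank, on unrestricted support graphs, is the subject of \cite{source}. Kueng and Tropp \cite{kt} find the decomposition in polynomial time when its atoms are Schur independent, which limits their number to $O(\sqrt n)$. The version with integer weights is fixed-parameter tractable in the total weight \cite{fir}.

\subsection{Sparse solutions and treewidth}
Sparsest solutions of general linear systems are hard to approximate \cite{ak}, but those reductions do not bound the treewidth. At bounded treewidth, mixed-integer problems have LP approximations of polynomial size if small constraint violations are tolerated \cite{bm}; see \cite{fmp,dk} for further work on treewidth in optimization. With exact constraints, such problems contain \textsc{subset sum}. That reduction gives no multiplicative gap for the rank, because one fractional item repairs a NO instance at the price of $O(1)$ atoms. To obtain Thm.~\ref{thm:main} we must force almost every local choice to be a mixture of almost all of its options.

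\subsection{Techniques}
Several of our tools adapt known ideas. Variables encoded by two alternating sets of triangles go back to Holyer \cite{holyer}, and De Loera and Onn \cite{do} encode arbitrary LPs by prescribed two-way marginals. Sect.~\ref{s:support} combines the neighborliness of the moment curve \cite{gale} with random list-recoverable codes \cite{gi}. Sect.~\ref{s:fold} uses fingerprints of polynomials \cite{schwartz}, a recursive folding like that of the proximity test in \cite{fri}, and a family of rank-preserving maps in the spirit of \cite{gr}.

\section{An upper bound from basic solutions}
\label{s:upper}
\begin{proposition}
\label{prop:upper}
Let $\Gamma\in\CONX{n}$ be nonzero and have treewidth at most $t$, where $t\ge1$. Every basic feasible solution of Eq.~\eqref{eq:decomp} has at most $(t+1)\,\rk(\Gamma)$ atoms.
\end{proposition}
\begin{proof}
Let $I$ index a maximal linearly independent set of rows of $\Gamma$, and let $r=|I|$. Clearly $\rk(\Gamma)\ge r$. The terms of Eq.~\eqref{eq:decomp} are positive semidefinite, so $\mathbf{1}_S$ lies in the range of $\Gamma$ for every atom $S$. Restriction to $I$ is injective on this range. Hence the matrices $X^S$ of a basic solution remain linearly independent when restricted to $I\times I$. The restrictions are supported on the diagonal and on the edges induced by $I$, of which there are at most $t(r-1)$. So there are at most $r+t(r-1)$ atoms.
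\end{proof}

The rank in $\COR{n}$ is defined by allowing $S=\varnothing$ and adding the equation $\sum_Sp_S=1$. A basic solution then has at most $r+t(r-1)+1\le(t+1)r$ atoms, so the same factor applies.

\section{Hardness of approximation}
\label{s:hardness}
We reduce from \textsc{label cover} through an intermediate problem, in which one looks for a solution of an LP that makes certain probability vectors sparse. Sect.~\ref{s:systems}--\ref{s:embed} reduce that problem to the rank, and Sect.~\ref{s:support}--\ref{s:lc} prove it hard.

An LP of bounded treewidth passes only a constant number of reals across each separator. We let these be the values, at a few points, of a polynomial that encodes a whole labelling. Such values determine the polynomial only if it is a real combination of few rational ones. The main work is to enforce this condition so robustly that violating it makes almost all of the probability vectors dense.

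\subsection{Selection systems}
\label{s:systems}
A \emph{selection system} of arity $q$ is a system of rational linear equations and inequalities in variables confined to $[-1,1]$. Some disjoint $q$-tuples of variables, at least one, are designated as \emph{selectors} and are constrained to be probability vectors. The \emph{cost} of a solution is the average of $\|\lambda\|_0$ over the selectors $\lambda$, so it lies between $1$ and $q$.

The graph of the system has a vertex for each variable and each constraint. Each constraint is joined to its variables, and each selector is a clique. A system comes with a tree decomposition of this graph, whose width we call the \emph{width} of the system.

\begin{lemma}
\label{lem:normal}
A selection system of width at most $D$ can be rewritten in polynomial time, without changing the feasible values of the selectors, so that:
\begin{enumerate}
\item each variable $x$ ranges over $[0,U_x]$, with $U_x=1$ in selectors and $U_x=2$ elsewhere;
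\item each constraint bounds from above, by an integer of magnitude $O(1)$, a sum of $O(1)$ \emph{literals} $x$ or $U_x-x$ of distinct variables, and each variable occurs in $O(1)$ constraints;
\item variables and constraints are assigned to the nodes of a rooted tree, $O(D)$ to each, and a constraint involves only variables of its node and of the children of that node;
\item each selector lies in one node, and no node holds two selectors.
\end{enumerate}
The implied constants are absolute.
\end{lemma}
\begin{proof}
Root the tree decomposition, make it binary, and reserve for each selector a node whose bag contains it. Write each constraint as $a_0+\sum_xa_xx\le0$ (or $=0$) with integer coefficients. Divide it by a power of two exceeding the sum of their absolute values. Assign each term to a node whose bag contains its constraint and its variable, treating $a_0$ as a term with $x=1$. By repeating bags we may assume that no node receives two terms.

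At each node, introduce a copy of every variable of the bag, and equate it with its copies at the children. For every constraint of the bag introduce a partial sum. It equals the sum of the corresponding partial sums at the children, plus the term of that constraint assigned to the node, if any. The sign condition is imposed at the topmost node containing the constraint.

A product $|a|x$ is obtained from the binary digits of $|a|$ by steps $s'=s/2$ or $s'=(s+x)/2$. Each step takes one more repetition of the bag and two variables $s'=s''$, with $s'+s''=s$ or $s'+s''=s+x$. Now all coefficients are $\pm1$ and all variables stay in $[-1,1]$. Take the copies at the reserved nodes as the selectors, shift all other variables by $1$, and split each equation into two inequalities.
\end{proof}

\subsection{From selection systems to $\CONX{n}$}
\label{s:embed}
We store constraints on edges of the support graph, so that $D$ of them need only $O(\sqrt D)$ vertices. We then attach to each selector $\lambda$ a long chain whose number of atoms is nearly proportional to $\|\lambda\|_0$.

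\begin{theorem}
\label{thm:embed}
Consider a feasible selection system of arity $q\ge3$, width at most $D$ where $D\ge q$, and minimum cost $\gamma$. One can compute in polynomial time an integer $\rho\ge2q$ and a matrix $\Gamma\in\CONX{n}$ of treewidth at most $q+O(\sqrt D)$, with integer entries of magnitude $O(qn)$, such that
\[
\rk(\Gamma)\ge(1-3/\sqrt q)\,\gamma\rho,\qquad\text{and}\qquad \rk(\Gamma)\le\rho\ \text{ if }\gamma=1.
\]
\end{theorem}
\begin{proof}
Put the system in the form of Lemma~\ref{lem:normal}, and discard variables that occur in no constraint.

\emph{Ports.} Colour the constraints with $O(1)$ colours, so that constraints sharing a variable have different colours. For each node and each colour, create two sets of $O(\sqrt D)$ vertices. Give each constraint of that node and colour its own edge between the two sets, called its \emph{port}. For each selector $\lambda$, create a further vertex $z_1$ and a set $C=\{c_1,\dots,c_q\}$. Add the redundant constraints $1-\lambda_h\le1$, with ports $\{z_1,c_h\}$. The ports of the constraints containing a given variable are disjoint, and no edge joins two of them.

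\emph{Wheels.} For each variable $x$, join these ports into an even cycle by new paths with two or three edges. Choose the lengths so that the edges of the cycle can be labelled alternately $x$ and $U_x-x$, with each port labelled by the literal that occurs in its constraint. Add a new \emph{hub} adjacent to all vertices of the cycle.

Define a matrix $\Gamma^0$ supported on this graph as follows. On a port, its entry is the right-hand side of the constraint. On every other edge of the wheel of $x$, it is $U_x$. The diagonal entry of a hub is half the sum of the other entries in its row, and that of any other vertex is the whole sum.

Every solution of the system gives a decomposition of $\Gamma^0$. The triangle formed by a hub and an edge of its cycle gets the value of that edge's label as its weight. What remains is non-negative and diagonally dominant, so it is covered by edges and singletons. The edge $\{z_1,c_h\}$ gets weight $\lambda_h$. Let $T$ be the total number of vertices, edges and triangles created so far.

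\emph{Chains.} Put $b=\lceil\sqrt q\rceil$ and $K=T+2q$. For each selector create vertices $y,z_2,\dots,z_K$ and blocks $B_1,\dots,B_K$ of $b$ vertices each, and distinguish a vertex $f_k\in B_k$. For $h\le q$ let $\mathcal{F}_h$ be the following weighted family:
\begin{itemize}
\item $B_k\cup\{y,z_{k+1}\}\cup(C\setminus\{c_h\})$ with weight $1$, for $k\le K$, where $z_{K+1}$ is omitted;
\item $\{f_k,z_k,c_h\}$, and $\{i,c_h\}$ for $i\in B_k\setminus\{f_k\}$, with weight $1$, for $k\le K$;
\item $\{c_{h'}\}$ with weight $Kb$, and $\{y\}\cup(C\setminus\{c_{h'}\})$ with weight $K$, for $h'\ne h$.
\end{itemize}
The weighted sum of the matrices $X^S$ over $\mathcal{F}_h$ is $\Pi+E_h$, where $E_h$ has ones in positions $(z_1,c_h)$ and $(c_h,z_1)$ only, and $\Pi$ does not depend on $h$. Indeed, the last group of sets makes the submatrix on $C\cup\{y\}$ independent of $h$, and every entry between $C$ and a block or one of $z_2,\dots,z_K$ equals $1$.

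Let $\Gamma$ be $\Gamma^0$ plus the matrices $\Pi$ of all $L$ selectors, and let $\rho=LK(b+2)$. The entries of $\Gamma$ are integers of magnitude $O(qn)$.

\emph{Membership and upper bound.} In the decomposition of $\Gamma^0$ given by a solution, replace each atom $\{z_1,c_h\}$ by $\{z_1\}$, $\{c_h\}$ and $\mathcal{F}_h$, all scaled by $\lambda_h$. This gives a decomposition of $\Gamma$, which we call \emph{standard}. If the solution has cost $1$, there are at most $T+L(K(b+1)+2q)\le\rho$ atoms.

\emph{Treewidth.} Give each node of the tree a bag consisting of the port vertices created for its colours and for those of its parent. If the node holds a selector, add $C\cup\{z_1\}$. Each wheel has $O(1)$ vertices, and goes into a pendant copy of the bag of its variable's node. Each chain is covered by a path of bags $C\cup B_k\cup\{y,z_k,z_{k+1}\}$. All bags have size at most $q+O(\sqrt D)$.

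\emph{Lower bound.} Let $p$ be any decomposition of $\Gamma$. The neighbours of a hub induce a subgraph of a cycle of length at least four, so an atom containing the hub has at most two other vertices. By the choice of the hub's diagonal entry, it has exactly two. The entries on the spokes then force the weights of the triangles around the hub to alternate between $x$ and $U_x-x$, for some value $x\in[0,U_x]$. By the entries on the ports, these values solve the system. Fix a selector $\lambda$ of this solution. The atoms that contain $\{z_1,c_h\}$ and no hub have total weight at most $\lambda_h$.

Let $\ell(S)=|S\cap C|-(q-1)[y\in S]$, where brackets denote an indicator. The sums
\[
\sum_Sp_S\,\ell(S)(\ell(S)-1)\qquad\text{and}\qquad\sum_Sp_S\,\ell(S)[y\in S]
\]
are linear functions of $\Gamma$. They vanish for a standard decomposition, and hence for $p$. The first shows that $\ell\in\{0,1\}$ on every atom. The second then shows that $\ell=0$ on atoms containing $y$. Thus
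\begin{equation}
\text{an atom $S$ has $|S\cap C|=q-1$ if $y\in S$, and $|S\cap C|\le1$ otherwise.} \label{eq:core}
\end{equation}

Fix $k<K$. Call an atom \emph{large} if it contains $z_{k+1}$ but not $f_{k+1}$. The large atoms have total weight $2-1=1$. For $i\in B_k$, the atoms containing $i$ and $z_{k+1}$ also have total weight $1$, and they are large because $i$ is not adjacent to $f_{k+1}$. So every large atom contains $B_k$. Since $\Gamma_{ii'}=1$ for distinct $i,i'\in B_k$, every other atom meets $B_k$ at most once. Call such an atom \emph{small at $i$} if it contains $i\in B_k$. Since $\Gamma_{ii}=2$, the small atoms at $i$ have total weight $1$.

Let $1-\alpha_{kh}$ be the weight of the large atoms containing $c_h$. Since $\Gamma_{ic_h}=1$, the small atoms at $i$ that contain $c_h$ have weight $\alpha_{kh}$, for every $i\in B_k$.

The atoms containing $\{f_k,z_k\}$ have total weight $1$. None of them is large, because $z_k$ has no other neighbour in $B_k$. So they are exactly the small atoms at $f_k$. For $k=1$ this gives $\alpha_{1h}\le\lambda_h$, as $f_1$ is adjacent to no hub. For $1<k<K$ it gives
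\[
1=\Gamma_{z_kc_h}=(1-\alpha_{k-1,h})+\alpha_{kh}.
\]
Hence $\alpha_{kh}\le\lambda_h$ for all $k<K$. On the other hand, Eq.~\eqref{eq:core} gives $\sum_h(1-\alpha_{kh})\le q-1$. Since $\sum_h\lambda_h=1$, equality holds throughout: $\alpha_{kh}=\lambda_h$, and every large atom contains $y$.

As $\Gamma_{iy}=1$, no small atom contains $y$, so each meets $C$ at most once. There are therefore at least $\|\lambda\|_0$ small atoms at each vertex of $B_1\cup\dots\cup B_{K-1}$. No atom meets two blocks, whether of one chain or of two. Summing over the selectors,
\[
\|p\|_0\ge(K-1)\,b\,L\gamma\ge(1-3/\sqrt q)\,\gamma\rho.\qedhere
\]
\end{proof}

\subsection{Testing that a distribution has small support}
\label{s:support}
From now on $q$ is a sufficiently large constant, and
\[
\eps=q^{-0.01},\qquad m=\lceil q^{0.75}\rceil,\qquad J=16\lceil2q/\eps\rceil,\qquad F=4J.
\]
Implied constants in bounds on the width are absolute, while those in bounds on size and running time may depend on $q$. A selector is \emph{thin} if $\|\lambda\|_0\le(1-\eps)q$.

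\begin{lemma}
\label{lem:support}
Let $\Omega$ be a non-empty set with $\ln|\Omega|\le q^{2.1}$. There is a selection system of arity $q$ and width $O(mJ)$, with $m^3$ selectors, whose variables include a probability vector $\Lambda$ on $\Omega$, such that:
\begin{enumerate}
\item every unit vector $\Lambda$ extends to a solution of cost $1$;
\item in every solution with $\|\Lambda\|_0>J$, at most a fraction $3\eps$ of the selectors are thin.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Omega_0=\{1,\dots,q\}$ and $\Omega_i=\{1,\dots,\lceil\exp(q^{0.7i})\rceil\}$ for $i=1,2,3$, and identify $\Omega$ with a subset of $\Omega_3$. Put
\[
s_0=(1-\eps)q,\qquad s_1=J/16,\qquad s_2=J/4,\qquad s_3=J.
\]
We claim that for $i=1,2,3$ there are maps $\phi_{i1},\dots,\phi_{im}:\Omega_i\to\Omega_{i-1}$ such that every $S\subseteq\Omega_i$ with $|S|\ge s_i$ satisfies $|\phi_{ij}(S)|\le s_{i-1}$ for at most $\eps m$ indices $j$.

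It suffices to treat $|S|=s_i$. For a uniformly random map $\phi$, let $\pi_i$ be the probability that $|\phi(S)|\le s_{i-1}$. Then $\pi_1\le2^q(1-\eps)^{s_1}\le e^{-\eps s_1/2}$, and for $i=2,3$
\[
\pi_i\le|\Omega_{i-1}|^{s_{i-1}}\bigl(s_{i-1}/|\Omega_{i-1}|\bigr)^{s_i}\le|\Omega_{i-1}|^{-s_i/2}.
\]
In all cases $\pi_i\le\exp(-\eps q^{0.7(i-1)}s_i/2)$. Since $\eps^2m\ge q^{0.73}$, independent random maps fail with probability at most
\[
|\Omega_i|^{s_i}\,2^m\,\pi_i^{\eps m}\le\exp\bigl(2s_iq^{0.7i}+m-s_iq^{0.7i+0.03}/2\bigr)<1.
\]
This proves the claim. The maps have constant size, so they can be found by enumeration.

Take a complete $m$-ary tree with levels $3,2,1,0$. A node at level $i$ carries a probability vector on $\Omega_i$. The root carries $\Lambda$, and the leaves carry the selectors. If a node at level $i$ carries $\Lambda'$ and its $j$-th child carries $\Lambda''$, we impose
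\begin{equation}
\sum_a\Lambda''_a\,a^k=\sum_a\Lambda'_a\,\phi_{ij}(a)^k\qquad(0\le k\le2J). \label{eq:moments}
\end{equation}
Part 1 follows by pushing a point of $\Omega$ down through the maps.

For part 2, call a node at level $i$ \emph{narrow} if its vector has at most $s_i$ nonzero entries. Suppose that the child in Eq.~\eqref{eq:moments} is narrow, with support $S''$. The polynomial $\prod_{a\in S''}(Z-a)^2$ is non-negative and has degree at most $2J$. By Eq.~\eqref{eq:moments} it vanishes on the image of the support of $\Lambda'$ under $\phi_{ij}$, so that image lies in $S''$. Hence a node that is not narrow has at most $\eps m$ narrow children. If the root is not narrow, at least a fraction $(1-\eps)^3$ of the leaves are not narrow.

For the width, let the bag of a node hold the $O(mJ)$ equations that involve the vector of this node or of an ancestor. Put each single variable, or each whole selector, together with its sign constraints, into a pendant copy of the bag of its node.
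\end{proof}

\subsection{Testing a fingerprint}
\label{s:fold}
Lemma~\ref{lem:support} has one variable for each element of $\Omega$. We now reduce a test on exponentially many polynomials to tests on a set of constant size.

Let $\mathcal{R}$ be the ring obtained from $\Q[Z]$ by inverting all $Z^a-Z^b$ with $a\ne b$, and let $\mathcal{R}_\R$ be its real span. These rational functions are defined at every real number greater than $1$. Clearing denominators and comparing coefficients shows that $\mathcal{R}_\R=\R\otimes_\Q\mathcal{R}$.

For $A\in\mathcal{R}_\R$, let $\kappa(A)$ be the least $r$ such that $A=\sum_{i\le r}\alpha_iA_i$ with $\alpha_i\in\R$ and $A_i\in\mathcal{R}$. For a pair $A\in\mathcal{R}_\R^2$ we use the same definition with $A_i\in\mathcal{R}^2$. This is the rank of a tensor with two factors. So $\kappa$ is subadditive, and a representation is shortest exactly when both the $\alpha_i$ and the $A_i$ are linearly independent over $\Q$. Applying a $\Q$-linear map to the $A_i$ does not increase $\kappa$. It preserves $\kappa(A)$ if it is injective on the span of the $A_i$ of a shortest representation.

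For $\tau\in(1,\infty)^F$, the \emph{fingerprint} of $A$ is $\widehat A=(A(\tau_1),\dots,A(\tau_F))$. Products and powers of vectors in $\R^F$ are taken componentwise. A vector is \emph{simple} if it is the fingerprint of some $A\in\mathcal{R}_\R$ with $\kappa(A)\le J$. We call $\tau$ \emph{generic} if its entries are algebraically independent over $\Q$. Generic points will be replaced by integers in Sect.~\ref{s:lc}.

\begin{lemma}
\label{lem:inject}
If $\tau$ is generic, $\kappa(A)\le F$ and $\widehat A=0$, then $A=0$.
\end{lemma}
\begin{proof}
Suppose that $A=\sum_{i\le r}\alpha_iA_i$ is a shortest representation, with $1\le r\le F$. The $A_i$ are linearly independent as functions on the rationals greater than $1$. So $\det(A_i(Z_f))_{i,f\le r}$ is a nonzero rational function over $\Q$, and it does not vanish at $(\tau_1,\dots,\tau_r)$. Hence $\widehat A\neq0$.
\end{proof}

The next lemma is the key step. The bound $J$ in its conclusion is the same as in its hypothesis, which allows us to iterate it.

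\begin{lemma}
\label{lem:step}
Let $\tau$ be generic and $u,w\in\R^F$. If $u+\tau^jw$ is simple for more than $4J^2$ positive integers $j$, then $u+\widehat g\,w$ is simple for every $g\in\Q[Z]$.
\end{lemma}
\begin{proof}
Let $G$ be the set of these integers. For $j\in G$ choose $V_j$ with $\widehat V_j=u+\tau^jw$ and $\kappa(V_j)\le J$. Take distinct $a,b\in G$, and put
\[
W=\frac{V_a-V_b}{Z^a-Z^b},\qquad U=V_a-Z^aW.
\]
Then $\widehat U=u$, $\widehat W=w$ and $\kappa(U,W)\le2J$. For $j\in G$, the function $U+Z^jW-V_j$ has $\kappa\le3J$ and zero fingerprint. By Lemma~\ref{lem:inject}, $U+Z^jW=V_j$.

Let $\mathcal{V}\subseteq\mathcal{R}^2$ be the $\Q$-span of the pairs in a shortest representation of $(U,W)$, so that $\dim\mathcal{V}\le2J$. Suppose that the map $(A,B)\mapsto A+Z^jB$ sends a nonzero element of $\mathcal{V}$ to zero. Then $A,B\ne0$ and $j=\deg A-\deg B$, where the degree of a rational function is that of its numerator minus that of its denominator. Functions of distinct degrees are linearly independent, so each of $\deg A$ and $\deg B$ takes at most $2J$ values on $\mathcal{V}$. Therefore at most $4J^2$ of these maps fail to be injective on $\mathcal{V}$.

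Some $j\in G$ thus gives an injective map, whence $\kappa(U,W)=\kappa(V_j)\le J$. It follows that $\kappa(U+gW)\le J$.
\end{proof}

Put $\mu=\lceil16J^2/\eps\rceil$, $d_0=20\mu$ and $d_k=2d_{k-1}-3\mu k^2$. Since $\sum_{k\ge1}k^22^{-k}=6$, we have $2^{k+1}\mu\le d_k\le2^kd_0$. Let $\mathcal{P}_k$ be the set of integer polynomials of degree less than $d_k$ whose coefficients have absolute value less than $2^{2^k+4}$. In particular,
\begin{equation}
\ln|\mathcal{P}_0|=O(\mu)=O(q^{2.03}). \label{eq:P0}
\end{equation}

The \emph{folding tree} with $H$ rounds has, for $k=H,\dots,1$ from the root down, two levels of inner nodes with $\mu k^2$ children each. An inner node $\nu$ has a multiplier $g_\nu$. It is the constant $2^{2^{k-1}+2}$ on the upper level of round $k$, and the monomial $Z^{d_{k-1}-\mu k^2}$ on the lower level. Every node carries a vector of variables $v^\nu\in\R^F$. An inner node $\nu$ with children $\nu_1,\nu_2,\dots$ also carries $u^\nu,w^\nu\in\R^F$, subject to
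\begin{equation}
v^\nu=u^\nu+\widehat g_\nu w^\nu,\qquad v^{\nu_j}=u^\nu+\tau^jw^\nu\quad(1\le j\le\mu k^2). \label{eq:fold}
\end{equation}
The tree has $\mu^{2H}(H!)^4$ leaves.

\begin{lemma}
\label{lem:tree}
The folding tree has the following properties.
\begin{enumerate}
\item For any $\tau$ and any $A\in\mathcal{P}_H$, Eq.~\eqref{eq:fold} has a solution in which the root carries $\widehat A$ and every leaf carries the fingerprint of an element of $\mathcal{P}_0$.
\item Let $\tau$ be generic. If more than a fraction $\eps$ of the leaves carry simple vectors in a solution of Eq.~\eqref{eq:fold}, then so does the root.
\end{enumerate}
\end{lemma}
\begin{proof}
For part 1, write the polynomial at each inner node as $U+g_\nu W$, and pass $U+Z^jW$ to the $j$-th child. Suppose that round $k$ starts with an element of $\mathcal{P}_k$. On the upper level, divide each coefficient by $g_\nu$, rounding towards zero. The children then have coefficients of absolute value less than $2^{2^{k-1}+3}$, and degree less than $d_k+\mu k^2=2(d_{k-1}-\mu k^2)$. On the lower level, split the polynomial into its low and high halves. The resulting children lie in $\mathcal{P}_{k-1}$.

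For part 2, Lemma~\ref{lem:step} shows that a node whose vector $v^\nu$ is not simple has at most $4J^2$ children with simple vectors. If the vector of the root is not simple, the fraction of leaves with simple vectors is therefore at most $\sum_k8J^2/(\mu k^2)\le\eps$.
\end{proof}

\subsection{The reduction from label cover}
\label{s:lc}
An instance of \textsc{label cover} consists of a graph with vertex set $V$, an alphabet $\Sigma$, and a non-empty set $\Sigma_e\subseteq\Sigma^2$ of allowed label pairs for each edge $e$. We use the following consequence of the PCP theorem \cite{almss} and parallel repetition \cite{raz}.
\begin{quote}
For every $\eta\in(0,1/2)$ there is an alphabet of size $\eta^{-O(1)}$ for which it is \textbf{NP}-hard to distinguish instances where some labelling satisfies all edges (YES) from instances where every labelling satisfies at most a fraction $\eta$ of them (NO).
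\end{quote}

\begin{theorem}
\label{thm:select}
Let $\eta=\eps/J^2$. A \textsc{label cover} instance of size $N$ can be mapped, in time $N^{O(\log\log N)}$, to a selection system of arity $q$ and width $O(q^{1.76})$. In the YES case the system has a solution of cost $1$. In the NO case every solution has cost at least $(1-6\eps)q$.
\end{theorem}
\begin{proof}
\emph{Encoding a labelling.} Number the pairs $(i,\sigma)\in V\times\Sigma$ by consecutive integers $\xi_{i\sigma}$, starting at $2$, and put $\omega=(|V||\Sigma|)!$. Encode a labelling by the polynomial $A$ of degree less than $|V||\Sigma|$ such that $A(\xi_{i\sigma})=\omega$ if $i$ has label $\sigma$, and $A(\xi_{i\sigma})=0$ otherwise. By Lagrange's formula, $A$ has integer coefficients.

For an edge $e$ let $M_e=\prod_{i\in e}\prod_{\sigma\in\Sigma}(Z-\xi_{i\sigma})$. Division by this monic polynomial gives
\[
A=M_eQ+R_{e,a},
\]
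where the remainder depends only on $e$ and on the pair $a$ of labels of its endpoints. The quotient $Q$ is an integer polynomial whose degree and coefficient lengths are polynomial in $N$. So we can fix $H=O(\log N)$ such that all these quotients lie in $\mathcal{P}_H$.

\emph{The system.} There is one global vector of variables $\theta\in\R^F$. Each edge $e$ has a vector $\theta^e\in\R^F$ and its own folding tree with $H$ rounds, whose root carries $v^e$. Each leaf $\nu$ of this tree has a probability vector $\Lambda^\nu$ on $\mathcal{P}_0\times\Sigma_e$. Besides Eq.~\eqref{eq:fold}, we impose
\begin{align}
\theta&=\widehat M_e\,v^e+\theta^e&&\text{for each edge $e$}, \label{eq:top}\\
v^\nu&=\sum_{P,a}\Lambda^\nu_{P,a}\widehat P,\qquad\theta^e=\sum_{P,a}\Lambda^\nu_{P,a}\widehat R_{e,a}&&\text{for each leaf $\nu$ of its tree}. \label{eq:leaf}
\end{align}
To each $\Lambda^\nu$ we attach the system of Lemma~\ref{lem:support}. The lemma applies by Eq.~\eqref{eq:P0}, since $|\Sigma|=q^{O(1)}$. The number of variables and constraints is $N^{O(\log\log N)}$.

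For the width, give each node of the tree of $e$ a bag with $\theta$, $\theta^e$, the vectors $u,v,w$ of this node and of its parent, and the equations among them. These bags have size $O(F)$, and the roots are joined through a bag holding $\theta$. At each leaf, attach the decomposition from Lemma~\ref{lem:support}. Add the $2F$ equations \eqref{eq:leaf} to all of its bags and to the bag of the leaf. The width is $O(mJ)=O(q^{1.76})$.

\emph{The choice of $\tau$.} Eq.~\eqref{eq:fold}--\eqref{eq:leaf} are homogeneous, and the entries of their coefficient matrix $\mathcal{M}(\tau)$ are integer polynomials in $\tau$. Expanding determinants gives an explicit bound $E=N^{O(\log\log N)}$ such that every minor has degree at most $E$, and has coefficients whose absolute values sum to at most $2^E$. We use the point $\tau^*$ with
\[
\tau^*_f=2^{(E+1)^f}\qquad(1\le f\le F).
\]
The substitution $\tau_f=Y^{(E+1)^{f-1}}$ keeps the monomials of a minor distinct. A nonzero integer polynomial with the above bound on its coefficients has no root at $Y=2^{E+1}$. Hence \emph{a minor that vanishes at $\tau^*$ vanishes identically}. Since $F$ is constant, the entries of $\mathcal{M}(\tau^*)$ have $N^{O(\log\log N)}$ bits.

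\emph{The YES case.} Let $A$ encode a labelling that satisfies all edges. Set $\theta=\widehat A$, $v^e=\widehat Q$ and $\theta^e=\widehat R_{e,a}$. By the first parts of Lemmas~\ref{lem:tree} and~\ref{lem:support}, this extends to a solution of cost $1$. Its vectors $\theta,\theta^e,u^\nu,v^\nu,w^\nu$ are fingerprints of polynomials whose degrees and coefficient lengths are polynomial in $N$. We can therefore rescale these variables in advance so that they lie in $[-1,1]$, as the definition of a selection system requires. We keep the unscaled notation.

\emph{The NO case.} Fix a solution. Call a leaf $\nu$ \emph{sparse} if $\|\Lambda^\nu\|_0\le J$. Call an edge \emph{good} if more than a fraction $\eps$ of the leaves of its tree are sparse. If $\nu$ is a leaf of the tree of $e$ and $i\in e$, let $\Lambda^\nu(i,\sigma)$ be the sum of the $\Lambda^\nu_{P,a}$ for which $a$ gives $i$ the label $\sigma$. We claim that
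\begin{equation}
\Lambda^\nu(i,\sigma)=\Lambda^{\nu'}(i,\sigma) \label{eq:consistent}
\end{equation}
whenever $\nu,\nu'$ are sparse leaves of the trees of good edges $e,e'$ that contain $i$.

Let $\mathcal{M}'(\tau)$ arise from $\mathcal{M}(\tau)$ by deleting, at every sparse leaf, the columns of those $\Lambda$-variables that are zero in our solution. From here on, the sets of sparse leaves and of good edges stay fixed.

First let $\tau$ be generic, and consider any real vector in the kernel of $\mathcal{M}'(\tau)$. By Eq.~\eqref{eq:leaf}, every sparse leaf carries a simple vector. By Lemma~\ref{lem:tree}, $v^e=\widehat Q_e$ for some $Q_e\in\mathcal{R}_\R$ with $\kappa(Q_e)\le J$. The function
\[
A_\nu=M_eQ_e+\sum_{P,a}\Lambda^\nu_{P,a}R_{e,a}
\]
has $\kappa(A_\nu)\le2J$ and fingerprint $\theta$. The same holds for the analogous function $A_{\nu'}$. Since $F=4J$, Lemma~\ref{lem:inject} gives $A_\nu=A_{\nu'}$. At $\xi_{i\sigma}$ the polynomial $M_e$ vanishes and $Q_e$ has no pole, so $A_\nu(\xi_{i\sigma})=\omega\Lambda^\nu(i,\sigma)$, and likewise for $\nu'$. Thus Eq.~\eqref{eq:consistent} holds on the kernel of $\mathcal{M}'(\tau)$.

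Let $r$ be the linear rank of $\mathcal{M}'(\tau)$ for generic $\tau$. We have shown that appending Eq.~\eqref{eq:consistent} as a row leaves it equal to $r$. So all minors of order $r+1$ of the enlarged matrix vanish identically. By the choice of $\tau^*$, the matrix $\mathcal{M}'(\tau^*)$ still has linear rank $r$. The appended row therefore lies in its row space, which proves the claim.

Each endpoint $i$ of a good edge now has a well-defined distribution $\Lambda^\nu(i,\cdot)$, supported on at most $J$ labels. Label these vertices independently and uniformly from their supports, and label the others arbitrarily. For a good edge the two supports contain an allowed pair, so the edge is satisfied with probability at least $1/J^2$. Hence at most a fraction $\eta J^2=\eps$ of the edges are good.

All folding trees have the same shape, so at most a fraction $2\eps$ of all leaves are sparse. By Lemma~\ref{lem:support}, at most a fraction $5\eps$ of all selectors are thin. The cost is at least $(1-5\eps)(1-\eps)q\ge(1-6\eps)q$.
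\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $q=t-\lceil t^{0.9}\rceil$. Reduce \textsc{sat} to \textsc{label cover} and apply Thm.~\ref{thm:select}. Test the resulting system for feasibility by linear programming. If it is infeasible, the instance is NO, and we output the identity matrix of order $t^2$ with $\rho=t$.

Otherwise apply Thm.~\ref{thm:embed}. For large $t$, the treewidth is at most $q+O(q^{0.88})\le t$, and $\rho\ge2q\ge t$. In the YES case $\rk(\Gamma)\le\rho$. In the NO case
\[
\rk(\Gamma)/\rho\ge(1-3/\sqrt q)(q-6q^{0.99})>t-7t^{0.99}.\qedhere
\]
\end{proof}

\subsection{Hardness corollaries}
\begin{corollary}
Let $t$ be a sufficiently large constant. Consider the problem of approximating the rank of matrices of treewidth at most $t$, within a factor $t-7t^{0.99}$ in $\CONX{n}$, or within a factor $t-8t^{0.99}$ in $\COR{n}$.
\begin{enumerate}
\item It has no polynomial-time algorithm unless $\mathbf{NP}\subseteq\mathbf{DTIME}(N^{O(\log\log N)})$.
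\item Under the Exponential Time Hypothesis \cite{ipz}, there is $c>0$, depending on $t$, such that it has no algorithm running in time $\exp(n^{c/\log\log n})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For the cone, both parts follow from Thm.~\ref{thm:main}. In part 2, the bound $n\le N^{O(\log\log N)}$ makes $n^{c/\log\log n}=O(\sqrt N)$ when $c$ is small.

For the polytope, divide $\Gamma$ by its trace. Every decomposition then has total weight at most $1$, and can be completed with the empty set. So the scaled matrix lies in $\COR{n}$, where its rank is $\rk(\Gamma)$ or $\rk(\Gamma)+1$. Since $\rho\ge t$, the gap decreases by at most $1$.
\end{proof}

\section{Related results: the exact rank}
\label{s:related}
If the support graph is a forest, all atoms are edges or singletons, and the decomposition is unique. The next value of the treewidth is already hard.

\begin{proposition}
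\label{prop:two}
Computing $\rk(\Gamma)$ is \textbf{NP}-hard for matrices $\Gamma\in\CONX{n}$ whose support graph consists of triangles sharing one vertex. Such graphs are chordal and have treewidth two.
\end{proposition}
\begin{proof}
We reduce from \textsc{subset sum}, with positive integers $a_1,\dots,a_k$ and target $\beta\le\sum_ia_i$. Take triangles $\{z,u_i,v_i\}$. Put $a_i$ on the three edges of the $i$-th triangle and $2a_i$ on the diagonal at $u_i$ and $v_i$. Put $\Gamma_{zz}=2\sum_ia_i-\beta$.

A decomposition is determined by the weights $x_i$ of the triangles. The three edges of the $i$-th triangle have weight $a_i-x_i$, the singletons $\{u_i\}$ and $\{v_i\}$ have weight $x_i$, and $\{z\}$ has weight $\sum_ix_i-\beta$. The choice $x=a$ shows that $\Gamma\in\CONX{n}$. Item $i$ contributes three atoms if $x_i\in\{0,a_i\}$, and six otherwise. Hence $\rk(\Gamma)\le3k$ if and only if some subset of the $a_i$ sums to $\beta$.
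\end{proof}

The example shows the difficulty with dynamic programming. The objective is additive over the bags, but the state at $z$ must record a partial sum, which can take exponentially many values. The results of \cite[Sect.~5.1.2]{source} on membership and relaxed rank are not affected.

\section{Conclusion}
\label{s:concl}
At fixed treewidth $t$, any basic solution approximates the rank over the correlation cone and polytope within $t+1$. No polynomial-time algorithm improves the leading term, unless $\mathbf{NP}\subseteq\mathbf{DTIME}(N^{O(\log\log N)})$.

Two questions remain. The first is whether $\mathbf{P}\neq\mathbf{NP}$ suffices. Our reduction is superpolynomial only because the arity of the folding tree must grow with its height, to keep the total loss in Lemma~\ref{lem:tree} small. The second is the best factor for small $t$, beginning with $t=2$. Thm.~\ref{thm:main} applies only to very large $t$, and we have not tried to optimize its error term.

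\end{document}
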